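# Sharp Exponents for Certifying Stochastic Simulation-Gap Functions of Sampled Flows without Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator runs are needed to certify a stochastic simulation-gap function to tolerance $\delta$ in state dimension $n\ge2$. Gridding the state set takes order $\delta^{-(n+2)}$ runs per input. We consider simulators that integrate a random Lipschitz vector field for a fixed sampling time and report the endpoint with Gaussian sensor noise. The field stays within half the magnitude of a nonvanishing nominal field, and its random fluctuation has mean size at most $s\le 1$. If all runs are chosen in advance, the minimax cost has order $(s+\sqrt\delta)\,\delta^{-(n+2)}\ln(1/\delta)$. If they are chosen sequentially, it is $(s+\delta)\,\delta^{-(n+2)+o(1)}$. With sensor noise alone, batch collection therefore saves half a dimension, and sequential collection saves a full dimension. For fixed $s>0$, no method improves the exponent of the grid. The lower bounds already hold for a constant nominal field.

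## I. Introduction

A simulation-gap function bounds the one-step discrepancy between a nominal model and a high-fidelity simulator, so that robust synthesis can treat the discrepancy as a disturbance. Sangeerth, Lavaei and Jagtap introduced it for deterministic simulators [2] and extended it to the mean of a stochastic simulator [1]. The method of [1] repeats the simulation at every point of a grid and for each of $M$ inputs. It adds margins proportional to the grid radius and to the inverse square root of the number of repetitions. Margins of size $\delta$ thus cost order $M\delta^{-(n+2)}$ runs, and data collection dominates the reported running times.

The exponent $n+2$ is optimal for general Lipschitz regression [3], and sequential design does not improve the usual rates on Hölder classes [4]. The same exponent appears in the lower bounds of Schötz and Siebel [5] for estimating a Lipschitz vector field from short trajectories. Other sample-complexity bounds concern governing equations [6] and reachable sets [7]. A simulation-gap function needs only the sampled transition map. When that map comes from a continuous-time system, it is smoother along trajectories than across them. The difficulty is that the trajectories are unknown, and endpoint data at one sampling time do not determine them [5].

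The closest statistical work is by Juditsky, Lepski and Tsybakov [8]. They treat composite functions, which are also smoother in unknown directions, in a model without sequential design. In the plane, their exponent for a Lipschitz function of a $C^{1,1}$ function equals our batch exponent at $s=0$.

**Key Contribution.** For $n\ge2$ and the simulators of Assumption 2.1 (Lipschitz fields close to a nonvanishing nominal field, with fluctuation at most $s$), we obtain the following minimax costs. The sampling time, sensor noise, confidence and input set are held fixed.

| Data collection | $s=0$ | $s\in[0,1]$ |
|---|---|---|
| Grid of [1] | $\delta^{-(n+2)}$ | $\delta^{-(n+2)}$ |
| Best batch scheme | $\delta^{-(n+3/2)}\ln(1/\delta)$ | $(s+\sqrt\delta)\,\delta^{-(n+2)}\ln(1/\delta)$ |
| Best sequential scheme | $\delta^{-(n+1)+o(1)}$ | $(s+\delta)\,\delta^{-(n+2)+o(1)}$ |

Our guarantees hold for all states and inputs simultaneously, whereas that of [1] is stated for each pair separately. The batch bounds match up to constants, including their dependence on $M$ and on the confidence. The main technical step is the sequential scheme, which tracks features of the transition map along the unknown flow. To our knowledge, neither complexity was known.

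We borrow the kernel selection rule of [8], [9], the idea of tracking only distinctive image patches [10], and the farthest-point ordering of [11]. The lower bounds use the fact that a periodic perturbation of a field can be invisible at the sampling times, as in [5].

## II. System Description

**Notations.** The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $\operatorname{osc}$ means supremum minus infimum. We put $d=n-1$, $X=[0,1]^n$ and $X^+=[-1,2]^n$. Positive constants $c,C,\delta_0$, and those in $O(\cdot)$, depend only on $n,L,\tau,\sigma,v_{\min},v_{\max}$ below. In Section IV-B they may also depend on $q$ or $\theta$. They never depend on $\delta,\beta,s,M$.

Let $U$ be a set of $M$ inputs. The nominal model $x^+=f(x,u)$ is any known discretization of $\dot x=F(x,u)$ with sampling time $\tau>0$. The simulator is

$$x^+=\hat f(x,u,w)=\Phi_{u,\omega}(x)+\zeta,\qquad w=(\omega,\zeta).$$

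Here $\Phi_{u,\omega}$ is the time-$\tau$ map of an unknown field $\dot x=V_\omega(x,u)$. The variable $\omega$ has an unknown law and is constant during a run. It models parametric uncertainty or a held actuator error. The sensor noise $\zeta\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, is independent of $\omega$. Write $\bar V=\mathbb E V_\omega$.

**Assumption 2.1.** There are known constants $L>0$, $0<v_{\min}\le1\le v_{\max}$ and $s\in[0,1]$ such that, for all $u$ and $\omega$:

- (A1) $F(\cdot,u)$ and $V_\omega(\cdot,u)$ are $L$-Lipschitz on $\mathbb R^n$;
- (A2) on $X$, $v_{\min}\le\|F\|\le v_{\max}$ and $\|V_\omega-F\|\le\frac12\|F\|$;
- (A3) $\mathbb E\|V_\omega(x,u)-\bar V(x,u)\|\le s$ for all $x$.

A *run* chooses $(x,u)\in\mathbb R^n\times U$ and observes $\hat f(x,u,w)$ for a fresh $w$. A *batch* scheme chooses all its runs before seeing any output. A *sequential* scheme may use earlier outputs. Both may randomize.

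Let $g=\mathbb E_w\hat f-f$. We call a simulation-gap function $\gamma$ *$\delta$-tight* if

$$|g_i(x,u)|\le\gamma_i(x,u)\le|g_i(x,u)|+\delta\quad\text{for all } i\le n,\ x\in X,\ u\in U.\tag{1}$$

> **Problem 2.2.** Given $n\ge 2$, $F$, $f$ and $\beta\in(0,1/4]$, find the smallest budgets $N_{\rm bat}$ and $N_{\rm seq}$ with which a batch or a sequential scheme, respectively, returns a $\delta$-tight function with probability at least $1-\beta$ for every simulator satisfying Assumption 2.1.

**Remark 2.3.** If $\tilde m_i$ is uniformly within $\delta/2$ of $\mathbb E_w\hat f_i$, then $\gamma_i=|\tilde m_i-f_i|+\delta/2$ satisfies (1). Our schemes construct such estimates. They start runs only in $X^+$, and they do not need $X$ to be invariant.

## III. Data-driven Framework

Fix $i$ and $u$, and write $m(x)=\mathbb E_w\hat f_i(x,u,w)$. The first lemma shows that $m$ approximately solves a transport equation.

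**Lemma 3.1.** The function $m$ is $C$-Lipschitz, and $\mathbb E\hat f_i^2\le C$ on $X^+$. There is a $C$-Lipschitz function $W$, bounded by $C$ on $X^+$, such that

$$|m(x+h\bar V(x))-m(x)-hW(x)|\le C(h^2+s|h|)\quad (x\in X^+,\ |h|\le1).\tag{2}$$

*Proof.* By (A1) and (A2), the fields are uniformly bounded on bounded sets, and $\Phi_\omega$ is $\exp(L\tau)$-Lipschitz. This gives the first two claims.

The time-$h$ map of $V_\omega$ equals $x+hV_\omega(x)+O(h^2)$ and commutes with $\Phi_\omega$. Hence

$$\Phi_\omega(x+h\bar V(x))=\Phi_\omega(x)+hV_\omega(\Phi_\omega(x))+O\big(h^2+|h|\,\|V_\omega(x)-\bar V(x)\|\big).$$

Take expectations, with $W=\mathbb E[V_{\omega,i}\circ\Phi_\omega]$. ∎

We estimate expectations by medians of means [12]. If the variance is at most $v$, the median of $\lceil8\ln(1/\beta')\rceil$ averages of $\lceil4v/\epsilon^2\rceil$ samples each is within $\epsilon$ of the mean with probability at least $1-\beta'$. This follows from the Chebyshev and Hoeffding inequalities. A *probe* is such an estimate of $m$ at one point. It costs $C\epsilon^{-2}\ln(1/\beta')$ runs for $\beta'\le1/2$.

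The next lemma is a simple form of the selection rule of [8], [9].

**Lemma 3.2.** Let $\Omega\subset X^+$ be a region of $\mathbb R^n$ or of a hyperplane, and take balls and convolutions in that space. Let $\mathcal K$ be a finite family of probability densities bounded by $A$ and supported in $B(0,r)$. Let $\mathcal X$ be a finite set with $B(x,2r)\subset\Omega$ for all $x\in\mathcal X$, and let $\epsilon\le1$. From

$$CA\epsilon^{-2}\ln(2|\mathcal X||\mathcal K|/\beta')$$

runs at independent uniform points of $\Omega$, one can compute values $\tilde m(x)$ for which the following holds with probability at least $1-\beta'$. Whenever $x\in\mathcal X$, $\eta\ge\epsilon$, and some $K^*\in\mathcal K$ satisfies $|K^**m-m|\le\eta$ on $B(x,r)$, one has $|\tilde m(x)-m(x)|\le8\eta$.

*Proof.* Let $K$ be a member of $\mathcal K$ or a convolution of two members, and let $Z$ be uniform in $\Omega$. The variable $\operatorname{vol}(\Omega)K(x-Z)\hat f_i(Z,u,w)$ has mean $K*m(x)$ and second moment at most $CA$. Medians of means therefore give estimates $T_K(x)$ of all these means, simultaneously accurate to $\epsilon$.

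Choose $\hat K\in\mathcal K$ to minimize $\max_{K'\in\mathcal K}|T_{K*K'}(x)-T_{K'}(x)|$ over $K$, and put $\tilde m(x)=T_{\hat K}(x)$. At $K=K^*$ the criterion is at most $\eta+2\epsilon$. Taking $K'=K^*$ in the criterion for $\hat K$ gives

$$|\hat K*K^**m-K^**m|(x)\le\eta+4\epsilon.$$

Both $|\hat K*K^**m-\hat K*m|(x)$ and $|K^**m-m|(x)$ are at most $\eta$. The error is thus at most $3\eta+5\epsilon$. ∎

## IV. Formal Quantification of the Gap with Fewer Runs

### A. Batch Data Collection

**Theorem 4.1.** Under Assumption 2.1, for $\delta\le\delta_0$,

$$N_{\rm bat}\le C\,M\,\frac{s+\sqrt\delta}{\delta^{n+2}}\,\ln\frac{M}{\beta\delta}.$$

*Proof.* Put $r=\epsilon/(s+\sqrt\epsilon)$, so that $\epsilon/2\le r\le\sqrt\epsilon$ and $sr\le\epsilon$. For $\nu$ in an $\epsilon$-net of the unit sphere, let $K_\nu$ be the density of $\xi\nu+z$. Here $\xi$ and $z$ are independent and uniform in $[-r,r]$ and $B(0,\epsilon)$. This density is supported in $B(0,3r)$ and bounded by $A=C\epsilon^{1-n}/r$.

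For $x\in X$, (A2) gives $\|\bar V(x)\|\ge v_{\min}/2$. Choose $\nu$ within $\epsilon$ of the direction of $\bar V(x)$, and put $h=\xi/\|\bar V(x)\|$. For $x'\in B(x,3r)$ we have $\xi\nu+z=h\bar V(x')+O(\epsilon)$. By (2),

$$m(x'+\xi\nu+z)=m(x')+hW(x')+O(\epsilon).$$

Since $h$ has mean zero, $|K_\nu*m-m|\le C\epsilon$ on $B(x,3r)$.

Apply Lemma 3.2 with $\Omega=X^+$, an $\epsilon$-net $\mathcal X$ of $X$, and $\beta'=\beta/(nM)$. Extend the estimate to $X$ by nearest net points. Its error is at most $\delta/2$ if $\epsilon=c\delta$. Repeating for all $i$ and $u$ gives the stated budget. ∎

### B. Sequential Data Collection

The sequential scheme measures $m$ fully on a few slices transverse to the flow and transfers this information to the other slices.

Fix $x_0\in X$. Choose orthonormal state coordinates $x=(t,y)\in\mathbb R\times\mathbb R^d$ centered at $x_0$, with the $t$-axis along $F(x_0,u)$. Write $m_t(y)=m(t,y)$. By (A1) and (A2), the $t$-component of $\bar V$ is at least $v_{\min}/4$ on the box $|t|\le\rho$, $\|y\|\le\rho$, for a constant $\rho\le1/2$.

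In this box, trajectories of $\bar V$ are graphs solving $dY/dt=v(t,Y)$. The slope $v$ is bounded by a constant $\Lambda\ge1$ and is $\Lambda$-Lipschitz in $Y$. Letting $h\to0$ in (2) shows that, along each trajectory,

$$\tfrac{d}{dt}m_t(Y(t))=\tilde W(t,Y(t))+O(s)\quad\text{a.e.},$$

where $\tilde W$ is $W$ divided by the $t$-component of $\bar V$. This function is Lipschitz.

Let $Y_t(y)$ be the trajectory with $Y_{t_0}(y)=y$. Suppose that $t_0\le t\le t'\le t_0+a$ and $\Lambda a\le1/2$. Within the box, Grönwall's inequality gives

$$\begin{aligned}\|Y_{t'}(y)-Y_t(y)\|&\le\Lambda(t'-t),\\ \big\|[Y_{t'}(y)-Y_t(y)]-[Y_{t'}(y')-Y_t(y')]\big\|&\le2\Lambda(t'-t)\|y-y'\|.\end{aligned}\tag{3}$$

In particular, $Y_t(y+z)=Y_t(y)+z+O(a\|z\|)$. The integrals of $\tilde W$ along these two trajectories differ by $O(a\|z\|)$. Therefore

$$m_t(Y_t(y)+z)=m_{t_0}(y+z)+c_t(y)+O(a\|z\|+sa),\tag{4}$$

with $c_t(y)$ independent of $z$. A small patch of a slice thus moves almost rigidly, up to an additive constant.

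Fix an integer $q\ge2$, and put $C_0=20(q+2)+2\Lambda$ and $\kappa=\rho/(2qC_0)$. All estimates below take finitely many values, so their oscillations are attained.

**Lemma 4.2 (transfer between slices).** Let $\epsilon\le a\le\kappa$, $sa\le\epsilon$, $[t_0,t_0+a]\subset[-\rho,\rho]$ and $R\in[\rho/2,\rho]$. Suppose that a known function $\phi$ satisfies $|\phi-m_{t_0}|\le\epsilon$ on $B(0,R)$. With probability at least $1-\beta'$, one can estimate $m_{t_0+a}$ on $B(0,R-C_0\kappa)$ with error at most $C\epsilon\ln^q(1/\epsilon)$, using at most

$$C\,a\,\epsilon^{-d-2-2/q}\,\ln^2(1/\epsilon)\,\ln\frac1{\epsilon\beta'}\tag{5}$$

sequential runs.

*Proof.* Put $b=\kappa\epsilon/a$, so that $\epsilon\le b\le\kappa$ and $ab\le\epsilon$. Choose a maximal $b$-separated set $\mathcal C$ of *centers* in $B(0,R-C_0\kappa+\Lambda\kappa)$. Then $|\mathcal C|\le Cb^{-d}$. Every patch used below lies within $20(q+2)b$ of its center, so it stays in $B(0,R)$ along the flow. On such a patch the error in (4) is $O(\epsilon)$.

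Compare patches through the pseudometrics

$$D_r(y,y')=\operatorname*{osc}_{\|z\|\le r}\,[\phi(y+z)-\phi(y'+z)].$$

They increase with $r$ and satisfy

$$D_r(y+z,y'+z)\le D_{r+\|z\|}(y,y'),\qquad D_r(y,y')\le C(\epsilon+\|y-y'\|).\tag{6}$$

*Step 1: approximate periods.* Put $Q=32^q$ and $\ell_j=Q^j\epsilon$. Let $J$ be the largest index with $\ell_J\le b$, so that $J\le\ln(1/\epsilon)$. For $0\le k\le q$, put

$$r_k=20(q+1-k)b,\qquad E_k=\big(C_1\ln(1/\epsilon)\big)^k\epsilon .$$

Take $C_1\ge10Q$ so large that every $O(\epsilon)$ term below is at most $E_1/100$.

Fix a center $y$. Call a vector $v$ with $\|v\|\le8b$ a *$k$-period* if $D_{r_k}(y+v,y)\le E_k$. Let $j_k$ be the least $j<J$ for which no $k$-period has norm in $[\ell_j,8\ell_j]$. Put $j_k=J$ if there is no such $j$.

Every $k$-period is a $(k+1)$-period, so $0\le j_0\le\dots\le j_q\le J$. Choose $k<q$ with $j_{k+1}-j_k\le J/q$, and set

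$$\ell=\ell_{j_{k+1}},\qquad E=E_{k+1},\qquad r=r_k-10b=r_{k+1}+10b.$$

Then $\ell_{j_k}\ge\epsilon^{1/q}\ell$. Call $y$ a *landmark* if $j_{k+1}<J$. A landmark has no $(k+1)$-period with norm in $[\ell,8\ell]$. Every other center has $\ell>b/Q$.

For each $j<j_k$, pick a $k$-period $v_j$ with norm in $[\ell_j,8\ell_j]$. Define

$$S=\Big\{\sum_{j<j_k}\alpha_jv_j:\ \alpha_j\in\{0,1,\dots,Q/32\}\Big\}.$$

We have $(Q/32)\sum_{j'<j}8\ell_{j'}\le\ell_j/2$ for every $j$. Hence $S\subset B(0,\ell/2)$. Considering the highest index at which two coefficient vectors differ shows that their sums are at least $\epsilon/2$ apart. It follows that

$$|S|\ge(Q/32)^{j_k}=(\ell_{j_k}/\epsilon)^{1-1/q}\ge\epsilon^{2/q}\,\ell/\epsilon.\tag{7}$$

Each $p\in S$ is a sum of at most $QJ$ $k$-periods, with all partial sums in $S$. By (6) and the triangle inequality,

$$D_r(y+z+p,\ y+z)\le QJE_k\le E/10\qquad(p\in S,\ \|z\|\le4\ell).\tag{8}$$

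*Step 2: locating a landmark.* Let $y$ be a landmark and $t\in[t_0,t_0+a]$. Suppose that a guess $y^\circ$ is within $4\ell$ of $Y_t(y)$. We show how to reduce the error to $\ell$. With the unknown shift $v^*=y^\circ-Y_t(y)$, (4) gives

$$m_t(y^\circ+z)=\phi(y+v^*+z)+c_t(y)+O(\epsilon)\qquad(\|z\|\le r).\tag{9}$$

Choose a maximal set $H\subset B(0,4\ell)$ whose distinct elements satisfy $D_r(y+v,y+v')>E/4$. The balls $B(v+p,\epsilon/5)$, for $v\in H$ and $p\in S$, are pairwise disjoint. For equal $v$ this follows from the separation of $S$. For $v\ne v'$, an intersection would give $D_r(y+v,y+v')\le2E/10+O(\epsilon)<E/4$, by (6) and (8). These balls lie in $B(0,5\ell)$, so (7) yields

$$|H|\le C(\ell/\epsilon)^d/|S|\le C(b/\epsilon)^{d-1}\epsilon^{-2/q}.\tag{10}$$

Now eliminate candidates from $H$. While two survivors satisfy $D_r(y+v,y+v')>3E/4$, choose $z,z'\in B(0,r)$ attaining this oscillation. Probe $m_t$ at $y^\circ+z$ and $y^\circ+z'$ to accuracy $\epsilon$. Discard every candidate $v''$ whose prediction $\phi(y+v''+z)-\phi(y+v''+z')$ differs from the measured difference by more than $3E/8$.

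Each round discards $v$ or $v'$. By maximality, some candidate is within $E/4$ of $v^*$ in the pseudometric, and by (9) it is never discarded. After at most $2|H|$ probes, any survivor $\hat v$ therefore satisfies

$$D_r(y+\hat v,\ y+v^*)\le E.$$

By (6), $\hat v-v^*$ is a $(k+1)$-period. Its norm is at most $8\ell$, and hence less than $\ell$ because $y$ is a landmark. So $y^\circ-\hat v$ is within $\ell$ of $Y_t(y)$.

One more probe, at $y^\circ$, fixes the additive constant in (9). This reconstructs $m_t$ to within $2E$ on the known ball $B(y^\circ,r)$, which contains $B(Y_t(y),2b)$.

*Step 3: tracking all landmarks.* Treat each value of $\ell$ separately. Order its landmarks as $y_1,y_2,\dots$, each farthest from the set of its predecessors. If $y_l$ is at distance $\eta$ from that set, then $y_1,\dots,y_l$ are $\eta$-separated. Hence, for $l\ge2$, some predecessor $y_{l'}$ is within $Cl^{-1/d}$ of $y_l$.

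Let $n_l$ be the least power of two that is at least $\max\{1,\ C_2a\,l^{-1/d}/\ell\}$. Locate $y_l$ successively on the slices $t_0+ja/n_l$, for $j=1,\dots,n_l$, starting from its exact position at $t_0$. The guess for the next slice is the current estimate plus the estimated displacement of $y_{l'}$ between the same two slices. That displacement is available because $n_l$ divides $n_{l'}$. For $l=1$, use displacement zero.

By induction, the three position estimates in a guess contribute at most $3\ell$ to its error. By (3), the difference between the true displacements contributes at most $\ell$ when $C_2$ is large. So Step 2 always applies.

We have $\sum_{l\le|\mathcal C|}l^{-1/d}\le Cb^{1-d}\ln(1/\epsilon)$ and $ab\le\epsilon\le\ell$. Consequently

$$\sum_l n_l\le Cb^{-d}+C(a/\ell)\,b^{1-d}\ln(1/\epsilon)\le Cb^{-d}\ln(1/\epsilon).$$

Multiply by (10) and sum over the at most $J$ values of $\ell$. The total number of probes is at most

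$$Cb^{-1}\epsilon^{1-d-2/q}\ln^2(1/\epsilon)\le Ca\,\epsilon^{-d-2/q}\ln^2(1/\epsilon).$$

Making all of them accurate with probability at least $1-\beta'/2$ fits within (5).

*Step 4: the other centers.* Let $t=t_0+a$. For a center $y$ that is not a landmark, let $K_y$ be the density of $\pm p+z$. The sign, $p\in S$ and $z\in B(0,\epsilon/5)$ are independent and uniform. This density is supported in $B(0,b)$. By (7) and $\ell>b/Q$, it is bounded by

$$C/(|S|\epsilon^d)\le Ca\,\epsilon^{-d-2/q}.$$

For $\|z\|\le3b$ and $p\in S$, (8) gives

$$|\phi(y+z+p)-2\phi(y+z)+\phi(y+z-p)|\le D_r(y+p,y)\le E/10 .$$

Together with (4) and the Lipschitz bound on $m$, this implies $|K_y*m_t-m_t|\le E_q$ on $B(Y_t(y),3b)$.

Apply Lemma 3.2 on this slice, with the family of all these kernels, an $\epsilon$-net of $B(0,R-C_0\kappa)$, and failure probability $\beta'/2$. Its cost also fits within (5).

By (3), each net point is within $2b$ of $Y_t(y)$ for some center $y$. If the point lies in a ball reconstructed in Step 2 on the final slice, use that reconstruction. Otherwise $y$ is not a landmark, and the value from Lemma 3.2 has error at most $8E_q$. Extending by nearest net points gives error at most $CE_q$. ∎

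Applying the lemma on a bounded number of levels gives the sequential bound.

**Theorem 4.3.** Under Assumption 2.1, for every $\theta>0$ and $\delta\le\delta_0(\theta)$,

$$N_{\rm seq}\le C_\theta\,M\,\frac{s+\delta}{\delta^{n+2+\theta}}\,\ln\frac M\beta .$$

*Proof.* Put

$$\epsilon=\delta^{1+1/q},\qquad a_0=\frac{\kappa\epsilon}{s+\epsilon},\qquad a_j=a_0\lceil\epsilon^{-1/q}\rceil^{-j}\quad(1\le j\le q).$$

Then $a_0\le\kappa$, $sa_0\le\epsilon$ and $a_q\le\epsilon$. The slices of level $j$ are those with $t\in(-\kappa+a_j\mathbb Z)\cap[-\kappa,\kappa]$. There are at most $C/a_j$ of them.

Estimate each level-0 slice on $B(0,\rho)$ to accuracy $\epsilon_0=\epsilon$ by probing a net. Up to a logarithmic confidence factor, this costs

$$Ca_0^{-1}\epsilon^{-d-2}\le C(s+\epsilon)\epsilon^{-n-2}.$$

Suppose that level $j-1$ is known to accuracy $\epsilon_{j-1}\ge\epsilon$. Each level-$j$ slice lies at distance $a<a_{j-1}$ after a slice of level $j-1$. If $a<\epsilon_{j-1}$, copy the earlier estimate. Otherwise apply Lemma 4.2 with accuracy $\epsilon_{j-1}$. In both cases the new error is at most $\epsilon_j=C\epsilon_{j-1}\ln^q(1/\epsilon)$. Up to logarithmic factors, level $j$ costs

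$$C(a_{j-1}/a_j)\,\epsilon^{-d-2-2/q}\le C\epsilon^{-n-1-3/q}.$$

The radius shrinks by at most $qC_0\kappa=\rho/2$ in total. Using the nearest level-$q$ slice, we thus know $m$ on $[-\kappa,\kappa]\times B(0,\rho/2)$ to within $C\epsilon\ln^{q^2}(1/\epsilon)$. This is at most $\delta/2$ for small $\delta$. A bounded number of such boxes covers $X$.

Repeat for all $i$ and $u$. There are at most $M\epsilon^{-C}$ probes and calls to Lemma 4.2, and each uses fresh runs. Give each one failure probability $\beta\epsilon^{C}/M$. If an earlier failure would make the scheme exceed its budget or leave $X^+$, stop it.

The total cost is at most $CM(s+\delta)\delta^{-n-2-c_n/q}\ln(M/\beta)$, where $c_n$ depends only on $n$. Choose $q\ge c_n/\theta$. ∎

## V. Case Studies: Matching Lower Bounds

Two explicit families of simulators show that these exponents cannot be improved.

**Theorem 5.1.** Let $n\ge2$, $F\equiv(1,0,\dots,0)$ and $f(x,u)=x+\tau F$. For all $s\in[0,1]$, $M\ge1$, $\beta\le1/4$ and $\delta\le\delta_0$,

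$$N_{\rm seq}\ge c\,M\,\frac{s+\delta}{\delta^{n+2}}\,\ln\frac1\beta,\qquad N_{\rm bat}\ge c\,M\,\frac{s+\sqrt\delta}{\delta^{n+2}}\,\ln\frac M{\beta\delta}.$$

The proof occupies this section.

**Testing bounds.** Call two simulators *separated* if, at some $(x,u)\in X\times U$, one has $g_1=0$ and the other has $g_1=2\delta$. No function is $\delta$-tight for both.

Consider $J+1$ pairwise separated simulators. Let $P_0,\dots,P_J$ be the laws of the record of a valid scheme with budget $N$. Then

$$\mathrm{KL}(P_0\|P_1)\ge\tfrac14\ln\frac1\beta,\qquad\frac1J\sum_{j=1}^J\mathrm{KL}(P_j\|P_0)\ge\tfrac14\ln\frac J\beta.\tag{11}$$

This is the standard Fano argument (see [13]). Let $A_j$ be the event that the output is $\delta$-tight for simulator $j$. These events are disjoint and $P_j(A_j)\ge1-\beta$, so $\sum_{j\ge1}P_0(A_j)\le\beta$. Data processing gives

$$\mathrm{KL}(P_j\|P_0)\ge(1-\beta)\ln\big(1/P_0(A_j)\big)-\ln2.$$

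Jensen's inequality and $\beta\le1/4$ yield the second bound in (11). The first is the case $J=1$ with the roles exchanged.

By the chain rule, $\mathrm{KL}(P\|P')$ is the $P$-expected sum of the divergences of the individual runs.

**Tubes.** Write $x=(t,y)\in\mathbb R\times\mathbb R^d$. Fix a Lipschitz function $\psi:\mathbb R^d\to[-1,1]$ that vanishes for $\|y\|\ge1$ and has $\psi(0)=1$ and $\int\psi=0$. For a small constant $\kappa$, chosen anew in this section, put

$$b=\delta/\kappa,\qquad h(y)=(2\delta/\tau)\,\psi(y/b).$$

For a $\tau$-periodic $C^2$ curve $\Gamma:\mathbb R\to\mathbb R^d$ with $\|\Gamma'\|,\|\Gamma''\|\le C\kappa$, define

$$V^\Gamma(t,y)=\big(1+h(y-\Gamma(t))\big)\,(1,\Gamma'(t)).$$

Since $h$ is $C\kappa$-Lipschitz, this field satisfies (A1) and (A2) when $\kappa$ and then $\delta_0$ are small.

The quantity $\eta=y-\Gamma(t)$ is constant along trajectories, and $t$ increases at speed $1+h(\eta)$. By periodicity, the time-$\tau$ map differs from $f$ by exactly

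$$\Delta^\Gamma(x)=\big(\tau h(\eta),\ \Gamma(t+\tau h(\eta))-\Gamma(t)\big).\tag{12}$$

Thus $\|\Delta^\Gamma\|\le4\delta$, the first component equals $2\delta$ on the curve, and $\Delta^\Gamma=0$ when $\|\eta\|\ge b$. Outside this thin tube, the outputs reveal nothing about $\Gamma$.

### A. Random Tubes through a Common Focus

The null simulator has $V_\omega=F$. An alternative is indexed by $(t_*,y_*)\in X$ and $u_*\in U$. It uses $F$ for $u\ne u_*$. For $u=u_*$ it uses $V^{\Gamma_\omega}$, where

$$\Gamma_\omega(t)=y_*+\alpha(t)\,\omega,\qquad\alpha(t)=\kappa s\sin\big(2\pi(t-t_*)/\tau\big).$$

Here $\omega$ has a fixed Lipschitz density $\mu$ on $\mathbb R^d$, supported in the unit ball. Any two of these fields differ by at most $C\kappa s\le s$, so (A3) holds.

On the slice $t=t_*$, (12) gives $g_1(t_*,y,u_*)=\tau h(y-y_*)$. Each alternative is therefore separated from the null.

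Fix $x=(t,y)$. Write $\Delta=\Delta^{\Gamma_\omega}(x)$ and $p=\mathbb P(\|y-\Gamma_\omega(t)\|<b)$. Let $I(x)$ be the larger of the two divergences between the null and alternative output laws at $(x,u_*)$. In terms of the standardized output $Z$, which is standard normal under the null, the likelihood ratio is

$$G(Z)=\mathbb E_\omega\exp\big(\langle Z,\Delta\rangle/\sigma-\|\Delta\|^2/(2\sigma^2)\big).$$

For $4\delta\le\sigma$ we have $G\ge\exp(-\|Z\|-1)$, and Taylor's theorem gives

$$\big|G-1-\langle Z,\mathbb E\Delta\rangle/\sigma\big|\le C\delta^2p\,\exp(2\|Z\|).$$

The two divergences are at most $\mathbb E_Z(G-1)^2$ and $\mathbb E_Z[(G-1)^2/G]$, respectively. Hence

$$I(x)\le C\big(\|\mathbb E\Delta\|^2+\delta^4p^2\big).\tag{13}$$

By (12), $\mathbb E\Delta=T+O(\delta^2p)$, where

$$T=\tau\int h\big(y-y_*-\alpha(t)\omega\big)\,(1,\alpha'(t)\omega)\,\mu(\omega)\,d\omega.$$

Always $\|T\|\le C\delta$, and $T=0$ unless $\|y-y_*\|\le|\alpha(t)|+b$.

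If $|\alpha(t)|\ge b$, substitute $\eta=y-y_*-\alpha(t)\omega$. The factor $(1,\alpha'(t)\omega)\mu(\omega)$ varies by $O(b/|\alpha(t)|)$ on the support of $h$. Since $\int h=0$, this gives $\|T\|\le C\delta\,(b/|\alpha(t)|)^{d+1}$. In both cases,

$$\int\|T\|^2\,dy_*\le C\delta^2b^d\min\{1,\ b/|\alpha(t)|\}^{2}.$$

The integral of the last factor over $t_*\in[0,1]$ is at most $C\delta/(s+\delta)$. Also $\int p^2\,dy_*\le\int p\,dy_*\le Cb^d$. Inserting these estimates in (13) shows that, for every $x\in\mathbb R^n$,

$$\int_X I(x)\,dt_*\,dy_*\le C\,\frac{\delta^{n+2}}{s+\delta}.\tag{14}$$

*Sequential schemes.* Draw $(t_*,y_*,u_*)$ uniformly. Under the null, the law of the chosen runs does not depend on this draw. The chain rule, (14) and the first bound in (11) give

$$\tfrac14\ln\frac1\beta\le\frac{CN\delta^{n+2}}{M(s+\delta)}.$$

This proves the bound on $N_{\rm seq}$.

*Batch schemes.* Let $k=\lfloor1/b\rfloor$. Draw $t_*$ uniformly in $[0,1]$ and $\xi$ uniformly in $[0,1/k]^d$. Consider the $J=Mk^d$ alternatives with $u_*\in U$ and $y_*\in\xi+k^{-1}\{0,\dots,k-1\}^d$. They are pairwise separated on the slice $t=t_*$.

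A uniformly chosen alternative from this random family has its parameters uniform in $X\times U$. In a batch scheme, the law of the chosen runs does not depend on the simulator. The second bound in (11), together with (14), yields

$$N_{\rm bat}\ge c\,M\,\frac{s+\delta}{\delta^{n+2}}\,\ln\frac M{\beta\delta}.\tag{15}$$

### B. A Tube with a Hidden Kink

The second family has deterministic fields, so it satisfies (A3) for every $s$. Draw $y_*$ uniformly in $[1/4,3/4]^d$. The base simulator uses the straight tube $\Gamma_0\equiv y_*$ for every input.

Fix a unit vector $\nu\in\mathbb R^d$ and a $C^2$ function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Put

$$r=\sqrt\delta/\kappa,\qquad J_0=\lfloor\min\{1,\tau\}/(4r)\rfloor,\qquad t_j=4rj\quad(1\le j\le J_0).$$

Define the kinked curves

$$\Gamma_j(t)=y_*+b\,\nu\sum_{l\in\mathbb Z}\chi\big((t-t_j-l\tau)/r\big).$$

They are admissible, since $\|\Gamma_j'\|\le C\sqrt\delta$ and $\|\Gamma_j''\|\le Cb/r^2=C\kappa$. Alternative $(j,u_*)$ replaces $\Gamma_0$ by $\Gamma_j$ for the input $u_*$ only.

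At $(t_j,y_*,u_*)$, this alternative has $g_1=0$. The base and all other alternatives have $g_1=2\delta$ there. So the $MJ_0+1$ simulators are pairwise separated.

By (12) and $2\delta\le r$, alternative $(j,u_*)$ changes the output law only where

$$u=u_*,\qquad t\in t_j+(-2r,2r)+\tau\mathbb Z,\qquad\|y-y_*\|<2b.$$

The windows in $t$ are disjoint for different $j$. A given run therefore distinguishes at most one alternative from the base. It does so with probability at most $Cb^d$ over $y_*$, and its divergence is then at most $32\delta^2/\sigma^2$.

For a batch scheme, the chosen runs are independent of $y_*$. Averaging (11) over $y_*$ gives

$$\tfrac14\ln\frac{MJ_0}{\beta}\le\frac{CN\delta^{d+2}}{MJ_0}.$$

Since $J_0\ge c\delta^{-1/2}$, we obtain $N_{\rm bat}\ge cM\delta^{-(n+3/2)}\ln(M/(\beta\delta))$. Combining this with (15) completes the proof of Theorem 5.1. ∎

**Remark 5.2.** The robust program of [1] minimizes only $\sup\gamma_i$. The bound on $N_{\rm seq}$ also applies to any scheme that returns a valid $\gamma_1$ whose supremum is within $\delta$ of $\sup|g_1|$. Indeed, the null in Section V-A has zero gap, and every alternative has a gap of $2\delta$ somewhere.

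## VI. Conclusion and Future Work

For sampled Lipschitz flows satisfying Assumption 2.1, the two sources of randomness affect certification differently. With sensor noise alone, the grid exponent $n+2$ drops to $n+3/2$ for batch data and to $n+1$ for sequential data. Randomness of the vector field erodes these savings. Up to subpolynomial factors, the advantage of sequential over batch collection is $(s+\sqrt\delta)/(s+\delta)$. When $s$ is a positive constant, the exponent of [1] is optimal.

The sequential bounds still differ by a factor $\delta^{-\theta}$, for arbitrary $\theta>0$, and by a logarithm of $M$. The results count runs at a fixed sampling time and do not address computation or controller synthesis. They also exclude equilibria of the nominal field, which occur in both case studies of [1], and disturbances that vary within a run. Removing these last two restrictions is a natural next step.
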